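# Statistical Query Limits of Error Variance Estimation in Ultrahigh Dimensional Additive and Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Error variance estimators that match the oracle in ultrahigh dimensional regression either restrict the predictor distribution, assume sure screening, or search over all subsets. We show that a price of this kind is unavoidable for procedures that use polynomially many statistical queries. Consider an additive model with $s$ bounded smooth components, Gaussian errors and an unrestricted distribution of the $p$ predictors, where $\log p/\log n\to\infty$. For $n^{1/3}\le s\le n^{1/2}$, the smallest worst-case error of such procedures is $s\,n^{-1/2+o(1)}$, the slow rate of the Lasso. In contrast, for smoothness two and $\log p=n^{o(1)}$, best subset regression has the oracle limit whenever $s\le n^a$ with $a<7/20$.

For Gaussian linear models with unbounded coefficients, such procedures can neither estimate the variance nor predict consistently when $n\le s^3$. Earlier bounds of this type stop at $n\approx s^2$. Even with known covariance, their error is at least of order $s^{3/2}/n$ for polynomially growing $s\le n^{2/3}$. The bounds use no complexity conjecture and have low-degree analogues, but they do not cover all polynomial-time algorithms.

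**Key words:** Computational lower bound, Feature screening, Sparse additive model, Statistical query, Variance estimation

## 1 Introduction

Tests, prediction intervals and tuning rules in regression all depend on the noise level. When predictors greatly outnumber observations, the residuals of a selected model understate that level, because some predictors fit the noise by chance. Fan, Guo and Hao (2012) removed this bias in linear models by refitted cross-validation. Chen, Fan and Li (2018) did so in sparse additive models. Their estimator has the same normal limit as an oracle who sees the errors, provided that a preliminary screening step keeps every active predictor.

Other fast estimators with the oracle property rely on eigenvalue conditions for the design (Sun and Zhang, 2012; Belloni, Chernozhukov and Wang, 2014). Best subset regression needs neither assumption, but it examines about $p^s$ models. Without such assumptions, the available guarantee for a fast estimator is the slow rate $\|\boldsymbol\beta\|_1\sqrt{\log p/n}$ (Greenshtein and Ritov, 2004; Yu and Bien, 2019). With $s$ bounded coefficients, this misses the oracle rate by more than a factor $s$. It is natural to hope for better, since only one number is to be estimated and no variable needs to be identified.

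Existing lower bounds leave this question open. Zhang, Wainwright and Jordan (2014) and Gupte, Vafa and Vaikuntanathan (2024) treated algorithms that must return a sparse vector. Zhang, Wainwright and Jordan (2017) treated coordinate-separable penalties, and Kelner et al. (2021) treated the preconditioned Lasso. None of these restrictions applies to a general variance estimator.

The closest work is that of Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). They hid a near-dependence among $s$ otherwise independent predictors, and obtained evidence that efficient prediction needs about $s^2$ observations. This takes effect only for $s\gtrsim\sqrt n$, where root $n$ variance estimation already fails for statistical reasons when $p$ is large (Verzelen and Gassiat, 2018). Their construction cannot go further. A near-dependence among $s$ standardized predictors forces a pairwise correlation of order at least $1/s$, which becomes visible beyond about $s^2$ observations.

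We pass this barrier by building a design in which such correlations are abundant and uninformative. The design contains a superpolynomial number of $s$-sparse signals. Two of them have squared cosine below $s^{-3}$, apart from a superpolynomially small fraction of pairs. With independent predictors the corresponding level is $s^{-2}$. The connection between such overlaps and efficient regression was studied by Kelner et al. (2023) in terms of dictionaries.

Our contributions, for $p$ larger than a sufficiently high power of $n$, are as follows.

(a) We determine the optimal exponent of the error of variance estimation by polynomially many statistical queries when $n^{1/3}\le s\le n^{1/2}$. The slow rate cannot be improved by a power of $n$, although oracle estimation is statistically possible in part of this range.

(b) For Gaussian linear models, we raise the sample size lower bound from $s^2$ to $s^3$. It applies to variance estimation, to prediction by an arbitrary function, and to screening rules that keep as many as $n$ variables.

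(c) We prove a lower bound of order $s^{3/2}/n$ when the predictor distribution is known. To our knowledge, no polynomial gap of this generality was known in that setting.

Section 2 gives the framework and the results. Section 3 compares the rates in an example, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Limits of error variance estimation

Let $\mathbf x=(X_1,\dots,X_p)^T$ and

$$Y=f(\mathbf x)+\varepsilon,\qquad f(\mathbf x)=\sum_{j=1}^p f_j(X_j).\tag{2.1}$$

Fix $\alpha\ge2$, and let $r$ be the largest integer below $\alpha$. Denote by $\mathcal A(s)$ the class of models satisfying the following conditions.

(C1) The error is $N(0,\sigma^2)$ and independent of $\mathbf x$, with $1/2\le\sigma^2\le1$.

(C2) At most $s$ components are nonzero. Each $f_j$ and its first $r$ derivatives are bounded by one, and $|f_j^{(r)}(x)-f_j^{(r)}(x')|\le|x-x'|^{\alpha-r}$.

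(C3) The vector $\mathbf x$ has an arbitrary distribution on $[0,1]^p$.

We also use the Gaussian linear class $\mathcal L(s,R)$. Its members satisfy (C1), with $\mathbf x\sim N(0,\Sigma)$, $\max_j\Sigma_{jj}\le1$, $f(\mathbf x)=\mathbf x^T\boldsymbol\beta$, $\|\boldsymbol\beta\|_0\le s$ and $\|\boldsymbol\beta\|_1\le R$. The matrix $\Sigma$ may be singular.

### 2.1 Query procedures

We use the statistical query model of Kearns (1998), with the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). A *query* is a measurable function $\psi(\mathbf x,Y)$ with values in $[0,1]$. If $\mu=E\psi$, an *admissible response* is any number within

$$\max\left\{1/n,\ \sqrt{\mu(1-\mu)/n}\right\}$$

of $\mu$. This is the accuracy of an average of $n$ observations. A procedure may be randomized, may choose its queries adaptively, and may do unlimited computation between them. Marginal regression screening, greedy selection and gradient methods for penalized least squares all have versions of this form.

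We say that an event *can be forced* on a class if, for some member of the class and some rule of admissible responses, it has probability at least $1/3$.

### 2.2 Lower and upper bounds

The lower bounds rest on a geometric construction. For an integer $d\ge1$, put

$$q_d=\frac{(2d)!}{(2d)^{2d}\,2^d},\qquad\text{so that}\qquad (2e^2)^{-d}\le q_d\le e\sqrt{2d}\,(2e^2)^{-d}.\tag{2.2}$$

**Lemma 1.** For every $\theta>0$ there are $c,C>0$ such that the following holds for all large $d$ and all $p\ge e^{Cd}$. There exist vectors $x_1,\dots,x_p$ of norm at most one in a Euclidean space, arranged in groups of at least $\lfloor\sqrt p\rfloor$ equal vectors, and a random set $S$ of $6^d$ indices from different groups, such that

$$h=6^{-d}\sum_{j\in S}x_j$$

always satisfies $\|h\|^2=q_d$. If $h'$ is an independent copy of $h$, then $\langle h,h'\rangle\ge0$ and

$$P\left\{\langle h,h'\rangle>e^{\theta d}q_d^2\right\}\le p^{-c\log d}.$$

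Thus $h$ is $6^d$-sparse, and the cosine between $h$ and $h'$ is almost never much larger than $(2e^2)^{-d}$. Our exponents come from the inequality

$$\log(2e^2)/\log 6=1.503\ldots>3/2.\tag{2.3}$$

In Theorems 1–3, $\kappa>0$ is arbitrary and $c,C>0$ depend only on $\kappa$. We assume that $n$ is sufficiently large, that $p\ge n^C$, and that the procedure makes at most $p^{c\log\log n}$ queries. This budget eventually exceeds every polynomial in $n$ and $p$.

**Theorem 1.** Let $s\ge n^{1/3}$, $R\ge1$ and $\Delta=\min\{1/2,\,Rn^{-1/2-\kappa}\}$. Each of the following can be forced on $\mathcal L(s,R)$:

(i) $|\widehat\sigma^2-\sigma^2|\ge\Delta/2$, if the procedure returns a number $\widehat\sigma^2$;

(ii) $\int(\widehat f-f)^2dP_{\mathbf x}\ge\Delta$, if it returns a measurable function $\widehat f$;

(iii) $\mathrm{var}(Y\mid X_j,\ j\in\widehat{\mathcal D})\ge\sigma^2+\Delta/2$, if it returns a set $\widehat{\mathcal D}$ of at most $n$ predictors.

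Taking $R=n$ gives $\Delta=1/2$, so that even consistency fails when $n\le s^3$. Part (iii) shows that the residual variance of the screened model, which is what refitting estimates, is itself too large. The next theorem shows that a gap remains when the predictor distribution is given.

**Theorem 2.** Let $n^\kappa\le s\le n^{2/3}$ and $\Delta=s^{3/2}/(2n)$. There is a matrix $\Sigma$, depending only on $s$ and $p$, such that (i) and (ii) of Theorem 1 can be forced on the members of $\mathcal L(s,s)$ with this covariance and $\|\boldsymbol\beta\|_\infty\le1$.

We now return to additive models.

**Theorem 3.**

(i) If $n^{1/3}\le s\le n^{1/2}$, then $|\widehat\sigma^2-\sigma^2|\ge s\,n^{-1/2-\kappa}$ can be forced on $\mathcal A(s)$.

(ii) If $n^\kappa\le s\le n^{2/3}$, then $|\widehat\sigma^2-\sigma^2|\ge s^{3/2}/(4n)$ can be forced on a subclass of $\mathcal A(s)$ with a single predictor distribution.

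(iii) Relax (C1) to $\varepsilon\mid\mathbf x\sim N(0,\sigma^2(\mathbf x))$ with $1/2\le\sigma^2(\mathbf x)\le1$, and put $\sigma^2=E\varepsilon^2$. If $n^\kappa\le s\le n^{1/3}$, then $|\widehat\sigma^2-\sigma^2|\ge s^{5/2}n^{-1-\kappa}$ can be forced.

The exponents in Theorems 1(i) and 3(i) are attained by $\ell_1$-constrained least squares.

**Theorem 4.** For $R\ge1$, there is a procedure, using time and queries polynomial in $n$ and $p$, for which $|\widehat\sigma^2-\sigma^2|\le CR(\log n)^2/\sqrt n$ on $\mathcal L(s,R)$ under all admissible responses. The same holds on $\mathcal A(s)$ with $R=2s$.

For comparison, we record what exhaustive search achieves with $n$ independent observations. For $|\mathcal D|=s$, let $\mathbf P_{\mathcal D}$ project onto the fitted values of the model that uses the predictors in $\mathcal D$. In the additive case, each predictor enters through piecewise polynomials of degree $r$ on $K_n$ equal intervals. Define

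$$\widehat\sigma^2_{\rm BS}=\min_{|\mathcal D|=s}\frac{\|(I-\mathbf P_{\mathcal D})\mathbf Y\|^2}{n-\mathrm{rank}(\mathbf P_{\mathcal D})}.$$

**Proposition 1.** Let $p\ge n$ and $s\log p=o(\sqrt n)$. In the additive case, assume also that $s^2K_n^{-2\alpha}=o(n^{-1/2})$ and $s^2K_n\log p=o(n)$. Then, uniformly over $\mathcal L(s,\infty)$ or $\mathcal A(s)$,

$$\widehat\sigma_{\rm BS}^2=n^{-1}\sum_{i=1}^n\varepsilon_i^2+o_p(n^{-1/2}).$$

Our linear models are also hard in the low-degree framework (Hopkins, 2018), which works with the observations themselves.

**Proposition 2.** In the setting of Theorem 1 or 2, there are a member of the class with $\sigma^2=1$ and a prior on members with $\sigma^2\le1-\Delta$ with the following property. Let $E_0$ and $E_1$ be the corresponding expectations for $n$ observations. Uniformly over polynomials $F$ of degree at most $c\log p\,\log\log n/\log n$,

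$$|E_1F-E_0F|=o(1)\sqrt{\mathrm{var}_0(F)}.$$

**Remark 1.**

(a) The obstacle in Theorem 3 is the number of queries and not their accuracy. Query $\min\{(Y-g)^2/(\log n)^2,1\}$ for every $g$ in a sup-norm $n^{-1}$-net of the class. By the symmetry and unimodality of the error, no $g$ has a smaller mean than $f$. The smallest response, rescaled, is therefore within $O\{(\log n)^2/\sqrt n\}$ of $\sigma^2$ for every $s$.

(b) Our designs are strongly dependent and violate the joint density condition of Chen, Fan and Li (2018). The theorems do not contradict theirs. They show that sure screening and design conditions cannot both be dropped.

(c) Theorem 4 and Proposition 1 use standard arguments and serve as benchmarks. The new ingredient is Lemma 1.

## 3 An example

Take $\alpha=2$, $\log p=(\log n)^2$ and $s=n^a$. A suitable $K_n$ exists in Proposition 1 whenever $a<(4\alpha-1)/(8\alpha+4)=0.35$. Table 1 lists the resulting errors for $a=0.34$. The entries follow from the theorems and are not simulation results.

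**Table 1.** Error in estimating $\sigma^2$ on $\mathcal A(n^{0.34})$, up to factors $n^{o(1)}$

| Procedure | Error |
|---|---|
| Oracle | $n^{-0.50}$ |
| Best subset regression | $n^{-0.50}$ |
| Any polynomial query procedure, known design | at least $n^{-0.49}$ |
| Any polynomial query procedure, unknown design | at least $n^{-0.16}$ |
| Procedure of Theorem 4 | at most $n^{-0.16}$ |

The interval of exponents with this behavior widens to $[1/3,1/2)$ as $\alpha\to\infty$. With heteroscedastic errors, Theorem 3(iii) excludes the root $n$ rate as soon as $a>1/5$.

## 4 Discussions

For $n^{1/3}\le s\le n^{1/2}$, estimating the noise level by statistical queries is subject to the same slow rate as prediction. We have not determined what happens under (C1) when $s$ is much smaller than $n^{1/3}$. The threshold comes from (2.3), which compares the flatness of one symmetric tensor with the length of one decomposition of it, and we do not claim that this choice is optimal. It would also be valuable to extend the bounds to all polynomial-time algorithms under a standard complexity assumption.

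## Appendix: Proofs

### A.1 Proof of Lemma 1

The sparse representation below is a character sum in the spirit of Ryser's (1963) formula. The pattern of sums in $\mathbb Z_6$ is the one underlying the tensor of Coppersmith and Winograd (1990); see Alman and Vassilevska Williams (2018).

*Step 1: a symmetric tensor.* Let $k=2d$. In the group $\mathbb Z_6^d$, put

$$\mathcal G=\{je_a:\ 1\le a\le d,\ 1\le j\le4\},\qquad g^*=(5,\dots,5).$$

Define a symmetric tensor $T$, indexed by $\mathcal G^k$, by $T_{g_1,\dots,g_k}=1\{g_1+\dots+g_k=g^*\}$.

To reach $5$ in a coordinate, at least two summands must belong to that coordinate. There are $2d$ summands, so every coordinate receives exactly two, with values $\{1,4\}$ or $\{2,3\}$. Hence the polynomial $T(\zeta)=\sum T_{g_1,\dots,g_k}\zeta_{g_1}\cdots\zeta_{g_k}$ and the Euclidean norm of $T$ are

$$T(\zeta)=k!\prod_{a=1}^d(\zeta_{a1}\zeta_{a4}+\zeta_{a2}\zeta_{a3}),\qquad \|T\|^2=k!\,2^d=(4d)^kq_d.$$

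The $a$th factor has modulus at most $\frac12\sum_j|\zeta_{aj}|^2$. By the arithmetic-geometric mean inequality,

$$|T(\zeta)|^2\le(k!)^2k^{-k}\|\zeta\|^{2k}=q_d\|T\|^2\|\zeta\|^{2k},\qquad\zeta\in\mathbb C^{\mathcal G}.\tag{A.1}$$

*Step 2: an inequality for contractions.* Let $W$ be a real matrix indexed by $\mathcal G$, with singular values $w_i\le1$ and $\|W\|_*=\sum_iw_i$. We claim that

$$|\langle T,W^{\otimes k}T\rangle|\le q_d\|T\|^2\exp\left(2\sqrt{k\|W\|_*}\right).\tag{A.2}$$

Write the singular value decomposition as $W=U\Lambda V^T$. The inner product equals $\langle T_U,T_V\rangle$, where $T_U=(\Lambda^{1/2}U^T)^{\otimes k}T$ and $T_V$ is defined likewise.

Let $\xi$ have independent standard complex normal coordinates. Distinct monomials in $\xi$ are orthogonal and $E|\xi_i|^{2j}=j!$. Since $T_U$ is symmetric, it follows that $E|T_U(\xi)|^2=k!\|T_U\|^2$. Moreover, $T_U(\xi)=T(U\Lambda^{1/2}\xi)$, so (A.1) gives

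$$\|T_U\|^2\le q_d\|T\|^2\,E\Big(\sum_iw_i|\xi_i|^2\Big)^k\Big/k!.$$

For $t>0$ and $x\ge0$, we have $x^k/k!\le(1+t)^ke^{x/(1+t)}$. Also,

$$Ee^{w_i|\xi_i|^2/(1+t)}=1+\frac{w_i}{1+t-w_i}\le e^{w_i/t}.$$

Thus $\|T_U\|^2\le q_d\|T\|^2\exp(kt+\|W\|_*/t)$, and the same bound holds for $T_V$. Minimizing over $t$ and applying the Cauchy–Schwarz inequality proves (A.2).

*Step 3: the vectors.* Choose $\delta\le1/2$ such that $1/\delta$ is an integer and $7\delta^{1/4}\le\theta$. Let $m=4d\nu$, where $\nu$ is the largest integer with $6^{m+1}\le\sqrt p$. If $C$ is large enough, then $\nu\ge4/\delta^2$ and $m\ge(\log p)/4$.

We work in $L^2$ of the uniform distribution on $\omega=(\omega_1,\dots,\omega_k)\in\{1,\dots,m\}^k$. For $z=(z_0,\dots,z_m)\in\mathbb Z_6^{m+1}$, define

$$x_z(\omega)=\cos\Big\{\frac{2\pi}6\Big(\sum_{i=1}^kz_{\omega_i}-z_0\Big)\Big\}.$$

Form $x_1,\dots,x_p$ by listing each $x_z$ at least $\lfloor\sqrt p\rfloor$ times.

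Choose a labeling $\ell:\{1,\dots,m\}\to\mathcal G$ uniformly among those that use every label exactly $\nu$ times. Put

$$h(\omega)=1\Big\{\sum_i\ell(\omega_i)=g^*\Big\}=6^{-d}\sum_{y\in\mathbb Z_6^d}\cos\Big\{\frac{2\pi}6\,y\cdot\Big(\sum_i\ell(\omega_i)-g^*\Big)\Big\}.$$

The term indexed by $y$ is $x_z$ with $z_0=y\cdot g^*$ and $z_t=y\cdot\ell(t)$. Different $y$ give different $z$, because $\ell$ takes all the values $e_a$. This defines $S$. For fixed $\ell$, the labels $\ell(\omega_i)$ are independent and uniform on $\mathcal G$, so $\|h\|^2=(4d)^{-k}\|T\|^2=q_d$.

*Step 4: two independent labelings.* Put

$$W_{gg'}=\nu^{-1}\#\{t:\ell(t)=g,\ \ell'(t)=g'\}.$$

This matrix is doubly stochastic, so its singular values are at most one. The pairs $(\ell(\omega_i),\ell'(\omega_i))$ are independent with distribution $W/(4d)$. Hence

$$0\le\langle h,h'\rangle=(4d)^{-k}\langle T,W^{\otimes k}T\rangle.$$

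If $\|W\|_F^2\le8\delta d$, then $\|W\|_*\le4d\sqrt{2\delta}$. In that case (A.2) yields $\langle h,h'\rangle\le q_d^2\exp(7\delta^{1/4}d)\le q_d^2e^{\theta d}$.

It remains to bound the probability that $\|W\|_F^2>8\delta d$. Entries not exceeding $\delta$ contribute at most $4\delta d$ to $\|W\|_F^2$. On this event, the larger entries therefore sum to more than $4\delta d$, and each row contains at most $1/\delta$ of them. Consequently there are sets $H_g\subset\mathcal G$ of size $1/\delta$, and a set of $\lceil\delta m\rceil$ points $t$, such that $\ell'(t)\in H_{\ell(t)}$ at all these points.

Fix $\ell$, the sets $H_g$ and the points, and reveal $\ell'$ at the points one at a time. Each conditional probability of success is at most $(\nu/\delta)/(m/2)=1/(2\delta d)$. A union bound gives

$$P(\|W\|_F^2>8\delta d)\le(4d)^{4d/\delta}\,2^m\,(2\delta d)^{-\delta m}.$$

Since $4d/\delta\le\delta m/4$, the right side is at most $d^{-\delta m/2}\le p^{-(\delta/8)\log d}$ for large $d$. ∎

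### A.2 Proofs of Theorems 1 and 2

We first give a form of the average correlation argument of Feldman et al. (2017).

**Lemma A.1.** Let $P$ be a random distribution with density $L$ relative to a fixed distribution $P_0$. For an independent copy $L'$, let $\chi=E_0(L-1)(L'-1)$. Suppose that $\chi\le n$ always, and that $\chi\le1/(32n)$ with probability at least $1-\eta$. Let $\widetilde P$ be within total variation distance $1/(4n)$ of $P$. Then, for each query $\psi$, the response $E_0\psi$ is admissible for $\widetilde P$ with probability at least $1-12n\sqrt\eta$.

*Proof.* Put $\mu=E_0\psi$ and $v=\mu(1-\mu)\ge\mathrm{var}_0(\psi)$. Suppose that the event $E_P\psi-\mu>\sqrt{v/(16n)}$ has probability $w>0$, and let $\bar L$ be the mean of $L$ given this event. By the Cauchy–Schwarz inequality,

$$\frac v{16n}<v\,E_0(\bar L-1)^2\le v\Big(\frac1{32n}+\frac{n\eta}{w^2}\Big).$$

Thus $w\le6n\sqrt\eta$. The lower tail is handled in the same way.

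Outside these two events, $\widetilde\mu=E_{\widetilde P}\psi$ satisfies $t:=|\widetilde\mu-\mu|\le\sqrt{v/(16n)}+1/(4n)$. If $t\le1/n$, the response is admissible. Otherwise,

$$9t^2\le v/n\le\{\widetilde\mu(1-\widetilde\mu)+t\}/n\le\widetilde\mu(1-\widetilde\mu)/n+t^2,$$

and it is admissible again. ∎

*The models.* Take the vectors of Lemma 1, and write $q=q_d$ and $u=h/\sqrt q$. Let $Z$ be a random vector in the same space and set $X_j=\langle x_j,Z\rangle$. Under $P_0$, the pair $(Z,Y)$ is standard normal, so that $\boldsymbol\beta=0$ and $\sigma^2=1$.

Let $1/n\le\lambda\le1$, $0<\Delta\le1/2$ and $b=\pm\sqrt{\lambda\Delta}$. Under $P_{u,b}$, let

$$Z\sim N\{0,I-(1-\lambda)uu^T\},\qquad Y=\frac b\lambda\langle u,Z\rangle+\varepsilon,\qquad\varepsilon\sim N(0,1-\Delta),\tag{A.3}$$

with $\varepsilon$ independent of $Z$. This is a linear model with $\mathrm{var}(X_j)\le1$, with $6^d$ equal nonzero coefficients, and with $\|\boldsymbol\beta\|_1=|b|/(\lambda\sqrt q)$. Shrinking the variance along the signal is the device of Kelner et al. (2024) and Buhai, Ding and Tiegel (2024).

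The covariance of $(Z,Y)$ is $I+M_u$. Here $M_u$ vanishes off the span of $u$ and the $Y$-axis, and on that span its matrix is

$$B=\begin{pmatrix}\lambda-1&b\\ b&0\end{pmatrix}.$$

The eigenvalues of $B$ lie in $(-1,1)$. Put $\rho=\langle u,u'\rangle\in[0,1]$ and $D=\mathrm{diag}(\rho,1)$. For fixed $b$, Gaussian integration gives

$$1+\chi=\det(I-M_uM_{u'})^{-1/2}=\det\{I-(BD)^2\}^{-1/2}=\{(1-b^2\rho)^2-(1-\lambda)^2\rho^2\}^{-1/2}.\tag{A.4}$$

The last expression in braces decreases in $\rho$. At $\rho=1$ it equals $(\lambda-b^2)(2-\lambda-b^2)\ge\lambda/4$. Therefore $\chi\le2\sqrt n\le n$. Define

$$J(\rho)=2b^2\rho+(1-\lambda)^2\rho^2,\qquad\rho_0=e^{\theta d}q.$$

By (A.4), $\chi\le J(\rho)$ whenever $J(\rho)\le1/2$.

In both theorems $d$ will be of order $\log n$. For $p\ge n^C$, Lemma 1 then gives $\rho\le\rho_0$ outside an event of probability $\eta\le p^{-c_1\log\log n}$. We shall verify that

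$$nJ(\rho_0)\to0.\tag{A.5}$$

*Consequences of (A.5).* Take $c=c_1/4$, and run the procedure with the responses $E_0\psi$. Its queries and output are independent of $u$. By Lemma A.1 and a union bound, all these responses are admissible for both $P_{u,b}$ and $P_{u,-b}$ with probability $1-o(1)$. Under each alternative, use the rule that returns $E_0\psi$ when this is admissible and the true mean otherwise.

The output $\widehat\sigma^2$ is at distance at least $\Delta/2$ from one of $1$ and $1-\Delta$. It therefore fails with probability at least $1/2-o(1)$, either under $P_0$ or on average over $u$. This proves (i).

The two signs of $b$ give the same predictor distribution and regression functions $\pm f$, with $Ef^2=\Delta$. Since $\|\widehat f-f\|^2+\|\widehat f+f\|^2\ge2\Delta$, averaging over $u$ and the sign proves (ii).

*Parameters for Theorem 1.* We may assume that $\kappa\le0.001$ and $R\le n^{1/2+\kappa}/2$, so that $\Delta=Rn^{-1/2-\kappa}$. Take

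$$\theta=\kappa,\qquad d=\Big\lceil\frac{(1+\kappa)\log n}{2\log(2e^2)}\Big\rceil,\qquad |b|=\frac{n^{-1/2-\kappa}}{\sqrt q},\qquad\lambda=\frac{b^2}\Delta.$$

By (2.2) and (2.3), for large $n$,

$$6^d\le n^{1/3},\qquad q=n^{-(1+\kappa)/2+o(1)},\qquad e^{\theta d}\le n^{\kappa/4}.$$

It follows that $\lambda=n^{-\kappa/2+o(1)}/R\in[1/n,1]$ and $\|\boldsymbol\beta\|_1=R$. Moreover, $nb^2\rho_0\le n^{-7\kappa/4}$ and $n\rho_0^2\le n^{-\kappa/2+o(1)}$. Hence (A.5) holds.

For (iii), let $\widehat{\mathcal D}$ be the output under the responses $E_0\psi$. Let $\Pi$ project onto the span of $\{x_j:j\in\widehat{\mathcal D}\}$, and put $t=\|\Pi u\|^2$. Since $\Pi$ is independent of $u$ and has rank at most $n$,

$$Et\le\sqrt n\,\|Euu^T\|_F=(nE\rho^2)^{1/2}\le\{n(\rho_0^2+\eta)\}^{1/2}\to0.$$

Under (A.3),

$$\mathrm{var}(Y\mid\Pi Z)=1-\frac{b^2t}{1-(1-\lambda)t}\ge1-\Delta t=\sigma^2+\Delta(1-t).$$

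This proves (iii).

*Parameters for Theorem 2.* Take $\theta=0.001$, $d=\lfloor\log_6s\rfloor$ and $\lambda=1$. All the models then have covariance $\Sigma_{ij}=\langle x_i,x_j\rangle$. Their nonzero coefficients have absolute value

$$6^{-d}\sqrt{\Delta/q}\le(\sqrt2\,e/6)^d<1.\tag{A.6}$$

Finally, $nJ(\rho_0)=s^{3/2}e^{\theta d}q\to0$, because $6^{3/2}e^{0.001}<2e^2$. ∎

### A.3 Proof of Theorem 3

For (i), use the models of Theorem 1 with $\kappa/2$ in place of $\kappa$ and $R=s/(4\log n)$. Divide each coefficient equally among $\lfloor s/6^d\rfloor$ copies of its predictor. There are then at most $s$ nonzero coefficients, each at most $2R/s=1/(2\log n)$ in absolute value. For (ii), use the models of Theorem 2, which satisfy the same coefficient bound by (A.6).

Let $X_j^\circ$ be $X_j$ clipped to $[-\log n,\log n]$, and put

$$\widetilde X_j=\frac12+\frac{X_j^\circ}{2\log n},\qquad f_j(x)=\beta_j(2x-1)\log n,\qquad\widetilde Y=\sum_jf_j(\widetilde X_j)+\varepsilon.$$

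This model belongs to $\mathcal A(s)$, and

$$P(\widetilde Y\ne Y)\le2s\,e^{-(\log n)^2/2}\le1/(4n).$$

A function of $(\widetilde{\mathbf x},Y)$ is a function of $(Z,Y)$. Lemma A.1 therefore applies as in Section A.2, and an error of $\Delta/2$ can be forced. This gives (i) and (ii).

For (iii), carry out the construction for (i) with $n'=s^3$ in place of $n$, and call its variance gap $\Delta'$. Draw from it with probability $w=n'/n$. Otherwise set $\widetilde{\mathbf x}=(1/2,\dots,1/2)^T$, where $f$ vanishes, and let $Y\sim N(0,1)$. Apply the same mixing to $P_0$.

The likelihood ratio is one on the added part. Thus $\chi$ and the clipping probability are both multiplied by $w$, and Lemma A.1 applies with parameter $n$. Since $s\ge n^\kappa$, the integer $d$ is still of order $\log n$. The forced error is

$$w\Delta'/2\ge(s^3/n)\,s\,(s^3)^{-1/2-\kappa}\ge s^{5/2}n^{-1-\kappa}.\qquad∎$$

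### A.4 Proof of Theorem 4

We combine the Frank–Wolfe method with dyadic splitting of queries, as in Feldman (2017).

Suppose that $E|\psi|1\{|\psi|>H\}\le1/n$, where $2\le H\le n^2$. Split $\psi$ by sign and into the ranges $|\psi|\le1$ and $2^{i-1}<|\psi|\le2^i$, for $1\le i\le\lceil\log_2H\rceil$. Query each piece after rescaling it to $[0,1]$. The $i$th query has mean at most $4^{1-i}E\psi^2$. Hence $O(\log n)$ queries determine $E\psi$ within

$$C\left\{H/n+\log n\,\sqrt{(1+E\psi^2)/n}\right\}.\tag{A.7}$$

Put $\t=C_0(\log n)^2/\sqrt n$, with $C_0$ large. If $Rt>1/8$, the answer $\widehat\sigma^2=1$ suffices, so assume that $Rt\le1/8$.

Use the dictionary $\{\pm X_j\}$ in the linear case, and $\{\pm1(X_j\ge i/n^2):0\le i\le n^2\}$ in the additive case. Let $\mathcal K$ be $R$ times its convex hull, and write $Q(g)=E(Y-g)^2$. There is $g^*\in\mathcal K$ with $Q(g^*)\le\sigma^2+1/n$. In the additive case this follows by rounding the arguments down to the grid, since $|f_j|\le1$ and $|f_j'|\le1$.

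For $g\in\mathcal K$ and $\phi$ in the dictionary, $E(Y-g)^2\phi^2\le3Q(g)$. By (A.7) with $H=R(\log n)^2$, we can estimate $E(Y-g)\phi$ within $t\{1+Q(g)\}$.

Start from $g_0=0$. Let $\phi_i$ maximize the estimate at $g_i$, and set $g_{i+1}=(1-\gamma)g_i+\gamma R\phi_i$ with $\gamma=1/n$. Write $e_i=Q(g_i)-\sigma^2$. Expanding the square, and using $2E(Y-g_i)(g^*-g_i)\ge Q(g_i)-Q(g^*)$, we obtain

$$e_{i+1}\le(1-\gamma)e_i+\gamma/n+4\gamma Rt(2+e_i)+4\gamma^2R^2\le(1-\gamma/2)e_i+C\gamma Rt.$$

Since $e_0\le R^2\le n$, after $n^2$ steps we have a function $g$ with $0\le Q(g)-\sigma^2\le CRt$.

For this $g$, we have $E(Y-g)^4\le CR^2$. This follows from normality in the linear case and from $|f-g|\le2R$ in the additive case. Apply (A.7) with $\psi=(Y-g)^2$ and $H=R^2(\log n)^2$. It estimates $Q(g)$, and hence $\sigma^2$, within $CRt$. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $r_{\mathcal D}=\mathrm{rank}(\mathbf P_{\mathcal D})$, and set $K_n=1$ in the linear case. Put

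$$a_n=s\sqrt{K_n\log p}+s\log p=o(\sqrt n).$$

Let $\mathbf f$ and $\boldsymbol\varepsilon$ be the vectors of regression values and errors. Condition on the design, and apply chi-squared and normal tail bounds to each of the at most $p^s$ subsets. With probability tending to one, for all $\mathcal D$,

$$|\boldsymbol\varepsilon^T\mathbf P_{\mathcal D}\boldsymbol\varepsilon-\sigma^2r_{\mathcal D}|\le Ca_n,\qquad 2|\boldsymbol\varepsilon^T(I-\mathbf P_{\mathcal D})\mathbf f|\le\|(I-\mathbf P_{\mathcal D})\mathbf f\|^2+Ca_n.$$

Every residual sum of squares is then at least $\|\boldsymbol\varepsilon\|^2-\sigma^2r_{\mathcal D}-2Ca_n$.

If $\mathcal D$ contains the active predictors, then $\|(I-\mathbf P_{\mathcal D})\mathbf f\|^2$ is zero in the linear case. In the additive case, Taylor's theorem bounds it by $Cns^2K_n^{-2\alpha}=o(\sqrt n)$. The residual sum of squares of this set is therefore at most $\|\boldsymbol\varepsilon\|^2-\sigma^2r_{\mathcal D}+o(\sqrt n)$.

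Since $\max_{\mathcal D}r_{\mathcal D}=o(n)$, uniformly in $\mathcal D$,

$$\frac{\|\boldsymbol\varepsilon\|^2-\sigma^2r_{\mathcal D}}{n-r_{\mathcal D}}-\frac{\|\boldsymbol\varepsilon\|^2}n=\frac{r_{\mathcal D}}{n-r_{\mathcal D}}\Big(\frac{\|\boldsymbol\varepsilon\|^2}n-\sigma^2\Big)=o_p(n^{-1/2}).\qquad∎$$

*Proof of Proposition 2.* Use $P_0$ and (A.3) with $b>0$. It suffices to treat polynomials in the $n$ copies of $(Z,Y)$. Let $L_{u,j}$ be the Hermite component of degree $j$ of the likelihood ratio for these copies.

The Ornstein–Uhlenbeck operator with correlation $t\in(0,1)$ multiplies $L_{u,j}$ by $t^j$ and replaces $M_u$ by $t^2M_u$. As in (A.4),

$$\sum_{j\ge0}t^jE_0L_{u,j}L_{u',j}=\{(1-t^2\mu_1^2)(1-t^2\mu_2^2)\}^{-n/2},$$

where $\mu_1$ and $\mu_2$ are the eigenvalues of $BD$. They are real, and $\mu_1^2+\mu_2^2=J(\rho)\le2$. The odd coefficients vanish, and the coefficient of $t^{2j}$ is at most

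$$\binom{n+j-1}jJ(\rho)^j\le\{nJ(\rho)\}^j.$$

For $N\le c\log p\,\log\log n/\log n$, averaging over $u$ and $u'$ and using (A.5) gives

$$\Big\|\sum_{j=1}^NE_uL_{u,j}\Big\|_{L^2(P_0^n)}^2\le\sum_{j\ge1}\{nJ(\rho_0)\}^j+\eta(2n)^N\to0.$$

The Cauchy–Schwarz inequality completes the proof. ∎
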